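# Sharp stalling bounds for trust-region methods with truncated nonmonotone averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahookhosh and Ghaderi proposed two nonmonotone trust-region methods whose reference value is an exponential average with weight $\eta$, truncated to a window of length $N$. We determine how much of their smooth convergence theory survives for locally Lipschitz, Clarke regular functions that are bounded below, when the model uses a single subgradient. Assume bounded model Hessians and steps at least as good as the Cauchy point. Then an infinite run either has subgradients that tend to zero along a subsequence, or converges to a point whose shortest subgradient has norm at most $CG\sqrt{1-\eta+\eta^N}$, where $G$ is the local Lipschitz modulus. Examples in dimension at most five attain this order for every $\eta$ and $N$. The term $\eta^N$ is caused by the truncation. Its effect persists for convex piecewise linear functions, where we prove the lower bound $cG\sqrt{1-\eta+\eta^{2N}}$ in a dimension depending on $\eta$ and $N$. In both classes the best constant weight therefore gives the order $G\sqrt{\ln N/N}$, while any weight $\eta\ge 1-1/N$ allows stalling at the order $G$, however large $N$ is. The constants depend only on the acceptance and radius parameters.

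## 1 Introduction

We study the problem
$$
\text{minimize } f(x)\quad\text{over } x\in\mathbb R^n, \tag{1}
$$
where $f$ is locally Lipschitz, bounded below, and regular in the sense of Clarke [6]. Convex functions and maxima of finitely many $C^1$ functions are regular. An oracle returns $f(x)$ and one element of the Clarke subdifferential $\partial f(x)$. We write
$$
\sigma(x)=\min_{g\in\partial f(x)}\|g\|,\qquad G(x)=\max_{g\in\partial f(x)}\|g\|.
$$
The ratio $\sigma(x)/G(x)\in[0,1]$ measures how far $x$ is from being stationary.

**Motivation & history.** A nonmonotone method compares a trial value with a reference value $T_k\ge f_k=f(x_k)$. Grippo, Lampariello and Lucidi [11] used the maximum
$$
f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j},
$$
and Deng, Xiao and Zhou [8] brought this idea to trust regions. Zhang and Hager [16] and Mo, Liu and Yan [13] used averages of all past values, the basic form of which is
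$$
D_0=f_0,\qquad D_{k+1}=\eta D_k+(1-\eta)f_{k+1}. \tag{2}
$$
Ahookhosh and Ghaderi [1] truncated this average, placing the remaining weight $\eta^N$ on $f_{k-N}$. They motivated their methods by narrow valleys and proved convergence for smooth $f$. The limiting case of a narrow valley is a kink, so it is natural to ask how far smoothness can be removed from their results.

Monotone methods can stall at a kink. Wolfe [15] showed this for exact line searches, Asl and Overton [4] for Armijo–Wolfe line searches, and Apkarian, Noll and Ravanbod [2] for the classical trust-region method. The usual remedies use richer models, such as cutting planes [2] or models that match the directional derivative [9]. Nonmonotone methods with a single subgradient are known to converge for upper-$C^2$ functions [3, 12], a class that excludes convex kinks. They also converge for convex functions when the permitted increases are prescribed in advance [10]. We know of no earlier analysis of the terms of [1] on problem (1).

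One might expect a larger $\eta$ to help, since it moves weight to older values. The following example shows why it need not.

**Example 1.** Suppose that $f_{k-N}=0$, $f_{k-N+1}=\dots=f_{k-1}=1$ and $f_k=1-\nu$ with $0<\nu<\eta^N$. The truncated average equals $1-\eta^N-(1-\eta)\nu$, which is below $f_k$. The safeguard of [1] then sets $T_k=f_k$. Thus one old low value makes the test monotone, and a kink close to $x_k$ can reduce the radius by an arbitrarily large factor. This cannot happen with (2), where $D_k-f_k$ is at least a fixed fraction of the previous predicted decrease.

**Content.** Our main result is that this event can be made to recur forever, and that its cost can be computed. With bounded model Hessians, Cauchy decrease and a constant weight, the worst ratio $\sigma(\bar x)/G(\bar x)$ at the limit $\bar x$ of a run whose subgradients stay away from zero is of order
$$
\sqrt{1-\eta+\eta^N}.
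$$
For convex piecewise linear functions we prove the same lower bound with $2N$ in place of $N$. The upper bound also covers arbitrary, even adaptive, weights. Consequently no constant weight matches the guarantee of the maximum term with the same window, even for convex functions.

Section 2 recalls the terms and the algorithm. Section 3 proves the upper bound, Section 4 constructs the examples, and Section 5 concludes.

## 2 Nonmonotone terms and algorithm

Let $N\ge1$ and $\eta_k\in[0,1)$, and put $\pi_k=\eta_{k-N}\cdots\eta_{k-1}$. The truncated average is
$$
\overline T_k=\sum_{i=k-N+1}^{k}(1-\eta_{i-1})\,\eta_i\cdots\eta_{k-1}\,f_i+\pi_kf_{k-N},
$$
where $f_i=f_0$ for $i<0$. Comparing coefficients gives the recursion of [1],
$$
\overline T_{k+1}=\eta_k\overline T_k+(1-\eta_k)f_{k+1}+\eta_k\pi_k(f_{k-N+1}-f_{k-N}). \tag{3}
$$
Both methods of [1] use
$$
T_k=\max\{\overline T_k,f_k\}\qquad(k\ge N).
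$$
For $k<N$, the first uses $T_k=f_k+\eta_{k-1}(\overline T_k-f_k)$ and the second uses $T_k=f_{l(k)}$. All our results hold for both.

Fix $0<\mu_1<\mu_2<1$ and $0<\rho_1<1<\rho_2$. Throughout, $c$ and $C$ denote positive constants that depend only on these four numbers. Unmarked norms are Euclidean.

> **Algorithm 1** (NMTR [1], with subgradients). Choose $x_0$. For $k=0,1,\dots$:
>
> 1. Take $g_k\in\partial f(x_k)$ and a symmetric matrix $B_k$, and set $q_k(d)=f_k+g_k^Td+\frac12d^TB_kd$. If $k=0$, set $\Delta_0=\|g_0\|$.
> 2. For $t=\Delta_k,\rho_1\Delta_k,\rho_1^2\Delta_k,\dots$, compute a trial step $d$ with $\|d\|\le t$ and the ratio
> $$\widehat r=\frac{T_k-f(x_k+d)}{q_k(0)-q_k(d)},$$
> until $\widehat r\ge\mu_1$. Call the accepted radius $\delta_k$ and the accepted step $d_k$.
> 3. Set $x_{k+1}=x_k+d_k$. If $\widehat r\ge\mu_2$, the step is *very successful* and $\Delta_{k+1}=\rho_2\delta_k$. Otherwise $\Delta_{k+1}=\delta_k$.

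A *run* is an infinite sequence generated in this way, with $g_k\neq0$. In particular, Step 2 terminates at every iteration. This is automatic for steps with Cauchy decrease if $g_k=\nabla f(x_k)$, as in all our examples. Write $p_k=q_k(0)-q_k(d_k)>0$, and note that $\delta_{k+1}\le\rho_2\delta_k$.

**Lemma 2.** *Every run satisfies $f_k\le T_k\le f_{l(k)}$, the sequence $\{f_{l(k)}\}$ is nonincreasing, and*
$$
f_{l(k)}-f_{l(k+N+1)}\ge\mu_1\min_{k\le j\le k+N}p_j. \tag{4}
$$
*If $\eta_k\equiv\eta$, then for all $K>N$,*
$$
\mu_1(1-\eta)\sum_{k=N}^{K-1}p_k\le f_0-f_K. \tag{5}
$$

*Proof.* Since $T_k$ is a convex combination of values in the window, $T_k\le f_{l(k)}$. Hence $f_{k+1}\le f_{l(k)}-\mu_1p_k$, which gives the monotonicity and (4). The bound $T_k\ge f_k$ needs an argument only for the first method with $0<k<N$. There, inductively, $f_k\le T_{k-1}\le\overline T_{k-1}$, so $f_k\le T_k\le \overline T_k$.

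For (5), put $D'_k=f_0$ for $k\le N$ and $D'_{k+1}=\eta D'_k+(1-\eta)f_{k+1}$ for $k\ge N$. Then $D'_{j+1}\ge\eta D'_j+(1-\eta)f_{j+1}$ for all $j\ge0$. Let $k\ge N$ and suppose that $f_j\le D'_j$ for all $j\le k$, which is true for $k=N$. Since $\overline T_k$ arises from $f_{k-N}$ by $N$ averaging steps, $T_k\le D'_k$. It follows that
$$
f_{k+1}\le D'_{k+1}\le D'_k-\mu_1(1-\eta)p_k.
$$
Induction and summation give (5). ∎

## 3 Convergence analysis

We make the following assumptions.

**(A1)** The function $f$ is locally Lipschitz, Clarke regular and bounded below.

**(A2)** There is $M>0$ with $\|B_k\|\le M$ for all $k$.

**(A3)** Every trial step decreases $q_k$ at least as much as the Cauchy point, which minimizes $q_k$ along $-g_k$ within the trust region.

Assumption (A3) holds for exact steps and for the Steihaug–Toint steps used in [1]. It implies $p_k\ge\frac12\|g_k\|\min\{\delta_k,\|g_k\|/M\}$; see [7]. We also use the outer semicontinuity of $\partial f$ and the mean value theorem [6]. Together they show that any $L>G(\bar x)$ is a Lipschitz constant for $f$ near $\bar x$.

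**Lemma 3.** *Suppose that (A1)–(A3) hold and $\inf_k\|g_k\|>0$. Then $A_k:=\sum_{j\ge k}\delta_j$ is finite, and $x_k$ converges to some $\bar x$. If $0<\kappa<\sigma(\bar x)^2/G(\bar x)$, then for all large $k$,*
$$
f_k-f(\bar x)\ge\kappa A_k. \tag{6}
$$

*Proof.* Let $\|g_k\|\ge\varepsilon>0$ for all $k$. The right side of (4) is at least $\frac12\mu_1\varepsilon\min\{\rho_2^{-N}\delta_{k+N},\varepsilon/M\}$, and the left side is summable. Hence $\sum\delta_k<\infty$ and $x_k\to\bar x$.

Comparing $d_k$ with $-\delta_kg_k/\|g_k\|$ in the model gives $g_k^Td_k\le-\delta_k\|g_k\|+M\delta_k^2$. Therefore
$$
\bigl\|d_k+\delta_kg_k/\|g_k\|\bigr\|^2\le2M\delta_k^3/\varepsilon=o(\delta_k^2).
$$
Let $g^*$ be the shortest element of $\partial f(\bar x)$, so that $g^{*T}g\ge\sigma(\bar x)^2$ for all $g\in\partial f(\bar x)$. Since $\operatorname{dist}(g_k,\partial f(\bar x))\to0$, we obtain
$$
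-g^{*T}d_k\ge\bigl(\sigma(\bar x)^2/G(\bar x)-o(1)\bigr)\delta_k.
$$
Regularity and the Lipschitz property give $f_k-f(\bar x)\ge g^{*T}(x_k-\bar x)-o(\|x_k-\bar x\|)$. As $x_k-\bar x=-\sum_{j\ge k}d_j$ has norm at most $A_k$, (6) follows. ∎

In the setting of Lemma 3, fix $L>G(\bar x)$ and put
$$
C_1=\max\{1+2/\rho_1,\ 1/(\rho_2-1)\}.
$$
Call an index $k$ *tight* if $T_k-f_k\le2L\delta_k/\rho_1$. The next lemma shows that the radius keeps pace with any lower bound on $T_k-f_k$ that does not jump upwards.

**Lemma 4.** *There are infinitely many tight indices. If $K$ is a sufficiently large tight index and, for all $k\ge K$,*
$$
s_k\le T_k-f_k,\qquad s_{k+1}\le\max\{s_k,0\}+L\delta_k,
$$
*then $s_k\le C_1L\delta_k$ for all $k\ge K$.*

*Proof.* For large $k$ and $t\le\delta_k/\rho_1$, both the predicted decrease and $|f(x_k+d)-f_k|$ are at most $Lt$. So $\widehat r<\mu_2$ at such a radius implies $T_k-f_k<2Lt$. Hence, if $k$ is not tight, its first trial is accepted and very successful. Since $\delta_k\to0$, there are infinitely many tight indices.

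The bound on $s_k$ is immediate for tight $k$. If $k>K$ is not tight, then $\delta_k=\Delta_k$, and there are two cases.

- If $k-1$ is tight, then $s_k\le(2/\rho_1+1)L\delta_{k-1}$ and $\delta_{k-1}\le\delta_k$.
- Otherwise $\delta_k=\rho_2\delta_{k-1}$, and by induction $s_k\le(C_1+1)L\delta_{k-1}\le C_1L\delta_k$. ∎

Because of the last term in (3), $\overline T_k-f_k$ can jump upwards. The proof of the next theorem removes these jumps and accounts for their cost.

**Theorem 5.** *Suppose that (A1)–(A3) hold, and let the weights $\eta_k\in[0,1)$ be arbitrary. Then either $\liminf_k\|g_k\|=0$, or $x_k$ converges to a point $\bar x$ with*
$$
\sigma(\bar x)^2\le2(C_1+1)\,G(\bar x)^2\Bigl(\limsup_k(1-\eta_k)+\limsup_k\pi_k\Bigr).
$$

*Proof.* Assume $\inf\|g_k\|>0$ and $\sigma(\bar x)>0$, and normalize $f(\bar x)=0$. Take $\kappa$ and $L$ as above. Take a large tight index $K$ such that (6) and $|f_{k+1}-f_k|\le L\delta_k$ hold for $k\ge K-N$. Put
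$$
\bar\epsilon=\sup_{k\ge K}(1-\eta_k),\qquad\bar\pi=\sup_{k\ge K}\pi_k.
$$
Define nonnegative numbers $V_k$ by
$$
V_k=\pi_kf_{k-N}\quad(K\le k\le K+N),\qquad V_{k+1}=\eta_k(V_k+\pi_kL\delta_{k-N})\quad(k\ge K+N),
$$
and put $R_k=\overline T_k-V_k\le T_k$. By (3),
$$
R_{k+1}=\eta_kR_k+(1-\eta_k)f_{k+1}-e_k,
$$
where
$$
e_k=(1-\eta_{k-N})\pi_{k+1}f_{k-N+1}\ge0\quad(K\le k<K+N),
$$
$$
0\le e_k\le2\bar\pi L\delta_{k-N}\quad(k\ge K+N).
$$
Hence Lemma 4 applies to $s_k=R_k-f_k$, and
$$
R_k-R_{k+1}=(1-\eta_k)(R_k-f_{k+1})+e_k\le\bar\epsilon(C_1+1)L\delta_k+e_k.
$$
Summing and using $R_k\le\overline T_k\to0$ gives
$$
R_K-\sum_{k=K}^{K+N-1}e_k\le\bigl((C_1+1)\bar\epsilon+2\bar\pi\bigr)LA_K. \tag{7}
$$

With $P_i=\eta_i\cdots\eta_{K-1}$ and $P_K=1$, the left side of (7) equals
$$
\sum_{i=K-N+1}^K(1-\eta_{i-1})(P_i-\pi_{i+N})f_i.
$$
Every coefficient is nonnegative, and $f_i\ge\kappa A_K$. If $P_i\ge2\bar\pi$, the coefficient of $f_i$ is at least $\frac12(P_i-P_{i-1})$. Since $P_i$ is nondecreasing in $i$ and $P_{K-N}=\pi_K\le\bar\pi$, the coefficients sum to at least $\frac12-\bar\pi$.

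Now (7) and $\kappa\le L$ give
$$
\kappa\le\bigl(2(C_1+1)\bar\epsilon+6\bar\pi\bigr)L\le2(C_1+1)(\bar\epsilon+\bar\pi)L.
$$
Let $K\to\infty$ through tight indices, and then let $\kappa\uparrow\sigma(\bar x)^2/G(\bar x)$ and $L\downarrow G(\bar x)$. ∎

If the iterates are bounded, the first alternative gives a Clarke stationary limit point.

**Remark 6.** For comparison, Lemmas 3 and 4 also apply to the two classical terms, and no correction $V_k$ is needed. Normalize $f(\bar x)=0$ and take $s_k=T_k-f_k$.

For $T_k=f_{l(k)}$ we have
$$
C_1LA_K\ge\sum_{k\ge K}(f_{k-N}-f_k)=\sum_{j=1}^Nf_{K-j}\ge N\kappa A_K,
$$
so $\sigma(\bar x)^2\le C_1G(\bar x)^2/N$.

For the untruncated term (2), the inequality $D_k-D_{k+1}\ge\mu_1(1-\eta)p_k$ replaces (4). Then
$$
\kappa A_K\le D_K=(1-\eta)\sum_{k\ge K}(D_k-f_{k+1})\le(1-\eta)(C_1+1)LA_K,
$$
so $\sigma(\bar x)^2\le(C_1+1)(1-\eta)G(\bar x)^2$.

## 4 Worst-case examples

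From now on $\eta_k\equiv\eta$, and we write $\epsilon=1-\eta$ and $\xi=\eta^N$. Then
$$
\overline T_k=\epsilon\sum_{j=0}^{N-1}\eta^jf_{k-j}+\xi f_{k-N}. \tag{8}
$$
Let $E(\eta,N)$ be the supremum of $\sigma(\bar x)/G(\bar x)$ over all dimensions and all runs that satisfy (A1)–(A3) and $\inf\|g_k\|>0$. Let $E_{\rm pl}(\eta,N)$ be the same supremum restricted to convex piecewise linear $f$.

**Theorem 7.** *For all $\eta\in[0,1)$ and $N\ge1$,*
$$
c\sqrt{1-\eta+\eta^N}\le E(\eta,N)\le C\sqrt{1-\eta+\eta^N},
$$
$$
E_{\rm pl}(\eta,N)\ge c\sqrt{1-\eta+\eta^{2N}}.
$$
*The first lower bound is attained in dimension at most five. In all the examples $f$ is coercive, $f$ is affine near every iterate, $B_k=\nabla^2f(x_k)=0$, and the subproblems are solved exactly.*

With $B_k=0$, the trial step of radius $t$ is $-tg_k/\|g_k\|$ and its predicted decrease is $t\|g_k\|$. Two reductions simplify the constructions.

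First, we may choose $\Delta_0$ freely. Multiplying $f$ by a positive constant changes $\|g_0\|$, but changes neither the ratios $\widehat r$ nor $\sigma/G$.

Second, we may ignore coercivity and boundedness below. The trial points will be bounded, so replacing $f$ by $\max\{f,\|x\|_\infty-R\}$ with $R$ large does not affect the run. It preserves regularity, convexity and piecewise linearity.

### 4.1 A single kink

The first example adapts the function and the summation argument of Asl and Overton [4].

**Proposition 8.** *Let $\nu=\mu_1\max\{1-\eta,\ \rho_2^{-N}/(N+1)\}$. Then $E_{\rm pl}(\eta,N)\ge\sqrt{\nu/2}$, with an example in $\mathbb R^2$.*

*Proof.* Let $f(u,v)=a|u|+v$ with $1+a^2=2/\nu$, and put $\alpha_k=\delta_k/\sqrt{1+a^2}$. The possible radii form a countable set, so for all but countably many $u_0$ no iterate lies on the kink. We have $p_k=2\alpha_k/\nu$ and $v_{k+1}=v_k-\alpha_k$.

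Since $p_j\ge\rho_2^{-N}p_{k+N}$ for $k\le j\le k+N$, summing (4) gives
$$
\mu_1\rho_2^{-N}\sum_{k=N}^{K-1}p_k\le(N+1)(f_0-f_K).
$$
Together with (5), this yields
$$
2\sum_{k=N}^{K-1}\alpha_k\le f_0-f_K\le a|u_0|+\sum_{k=0}^{K-1}\alpha_k.
$$
Thus $\sum\alpha_k<\infty$ and the run converges. Every subgradient has norm between $1$ and $\sqrt{2/\nu}$. ∎

This settles both lower bounds unless
$$
\epsilon\le c_0\xi\quad\text{and}\quad N\ge N_0, \tag{9}
$$
where $c_0\le\frac12$ is a small constant and $N_0$ is a large one. We assume (9) in Sections 4.2 and 4.3. It implies
$$
\ln(1/\xi)\le2\epsilon N\le2c_0N. \tag{10}
$$

### 4.2 A convex piecewise linear function

The run below is cyclic. The radius is cut drastically and then regrows while the iterates slide down a wall. After a few steps on a nearly flat floor, the iterates jump onto another wall. They arrive just as the first floor value of the previous cycle becomes the oldest entry in the window. The test is then monotone, and the radius is cut again. The floor is a maximum of linear forms in separate coordinates, a device of Nemirovski and Yudin [14].

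**Proposition 9.** *Under (9), $E_{\rm pl}(\eta,N)\ge c\,\xi$.*

*Proof.* **Step 1: the schedule.** Put $\zeta=1-1/\rho_2$ and fix an integer $\ell\ge1$ with $\rho_1\rho_2^\ell\ge8/\zeta$. Set
$$
q=N-2\ell-3,\qquad P=q+\ell+2,\qquad\Lambda=\rho_2^{P-1},\qquad\sigma=c_1\xi.
$$
Here $c_1$ is a sufficiently small constant, and the constants $C$ below do not depend on it. By (9) and (10), we can choose $c_0$ and $N_0$ so that $q>\ell$, $\epsilon\le\sigma$ and $\rho_2^{-q}\le\sigma$.

The numbers $\vartheta\in(1-\xi,1)$ with
$$
\tfrac14\zeta\xi\le\vartheta(\vartheta-1+\xi)\le\tfrac34\zeta\xi
$$
form a nondegenerate compact interval, on which $\zeta/4\le\vartheta\le1-\xi/8$. For a large integer $m\ge3$, we can therefore choose such a $\vartheta$ with
$$
\theta:=\vartheta^m\in\Lambda^m\rho_1^{\mathbb Z},\qquad\theta\le c_1.
$$
For $i\in\mathbb Z$ let $U_i=\vartheta^i$, and let $\lambda_i$ be the unique element of $\Lambda^i\rho_1^{\mathbb Z}$ in $(\rho_1U_i,U_i]$. Then $\lambda_{i+m}=\theta\lambda_i$, and
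$$
\tfrac14\zeta\xi U_{i-1}\le U_{i+1}-(1-\xi)U_i\le\tfrac34\zeta\xi U_{i-1}. \tag{11}
$$

Cycle $i$ consists of the indices $k=k_i+j$ with $0\le j<P$, where $k_i=iP-1$. Its radii are
$$
\delta_{k_i}=\lambda_i\rho_2^{-q},\qquad\delta_{k_i+j}=\lambda_i\rho_2^{j-q-1}\quad(1\le j<P).
$$
We call $j=0$ the *cut*, the steps $1\le j\le q$ the *descent*, and the remaining $\ell+1$ steps the *floor*. The last floor step is the *jump*.

The quotient $\delta_{k_{i+1}}/(\rho_2\delta_{k_{i+1}-1})=\lambda_{i+1}/(\Lambda\lambda_i)$ is a power of $\rho_1$ smaller than $1/\rho_1$, so its exponent is nonnegative. Hence these radii occur provided that:

- at each cut, all larger radii are rejected and the accepted step has $\widehat r=\mu_1$;
- every other step is very successful.

**Step 2: the pieces.** The function will be
$$
f(v,z)=\sigma v+\max\{\text{finitely many affine forms in }z\}.
$$
The vector $z$ is split into blocks, and each form depends on one block. If a form with gradient $\gamma$ is the unique largest one, a step of length $t$ changes only $v$ and that block, by $-t(\sigma,\gamma)/\|(\sigma,\gamma)\|$. The *height* of a block is the maximum of its forms.

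Put $b_k=\sigma\vartheta^{(k+1)/P}$. This sequence is strictly decreasing, with $b_{k_i}=\sigma U_i$ and $b_{k+mP}=\theta b_k$.

*(a) A floor step $k$ other than a jump.* Use a one-dimensional block with the single form $\gamma z$, where $\gamma>0$ solves
$$
\gamma^2\delta_k/\sqrt{\sigma^2+\gamma^2}=(1-\theta)b_k.
$$
The step takes $z=b_k/\gamma$ to $\theta z$, so it lowers the height from $b_k$ to $\theta b_k$. Since $b_k\le\sigma\delta_k/\rho_1$, we have $\|(\sigma,\gamma)\|\le C\sigma$.

*(b) The jump $k_i-1$, with the cut and descent of cycle $i$.* Use a two-dimensional block with three linear forms $F$, $Z$ and $W$. Abbreviate
$$
U=U_i,\qquad b=b_{k_i-1},\qquad D=\delta_{k_i-1},\qquad\delta=\delta_{k_i},\qquad Y=\sum_{j=1}^q\delta_{k_i+j}.
$$
The choice of $\ell$ gives
$$
Y+\delta\le D/4,\qquad b\le\sigma D/8,\qquad D\le CU.
$$
Let $s>0$ solve $s^2Y/\sqrt{s^2+\sigma^2}=U$, and put $L=U/s$. Then $\rho_2-1\le s\le C$ and $L\le Y$. Put $\omega=3s\delta\le C\sigma U$, and let $K$ be the positive root of
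$$
\mu_1K\delta=S+\omega+\sigma^2\delta/K \tag{12}
$$
with $S=0$. Then $3s\le K\le C$ and $\kappa:=\sqrt{K^2-\sigma^2}\ge2s$.

For $0\le u\le D/2$, set
$$
z_0=(0,u),\qquad z_2=(L,\theta u),\qquad\gamma_W=(s,0).
$$
As $\theta$ is small, $z_2$ has polar angle in $[0,\pi/4]$. Let $\gamma_Z$ be the vector of norm $\kappa$, lying clockwise from $z_2$, such that
$$
\gamma_Z^Tz_2=U-(1-\mu_1)K\delta\in[0,U).
$$
Its angle with $z_2$ lies in $[\pi/3,\pi/2]$, so its second coordinate is negative. Define
$$
z_1=z_2+\frac{\delta}{K}\gamma_Z,\qquad\alpha=\frac{\sqrt{D^2-\|z_0-z_1\|^2}}{\sigma},\qquad\gamma_F=\frac{z_0-z_1}{\alpha}.
$$
Here $\|z_0-z_1\|\le3D/4$, so $\|(\sigma,\gamma_F)\|=D/\alpha\le2\sigma$.

The number $\gamma_F^Tz_0$ is continuous in $u$. It vanishes at $u=0$ and is at least $(1-\theta)\sigma D/4\ge b$ at $u=D/2$. Choose $u>0$ so that it equals $b$. Let $F,Z,W$ be the linear forms with gradients $\gamma_F,\gamma_Z,\gamma_W$.

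By construction, the jump along $F$ takes $z_0$ to $z_1$, and the cut along $Z$ takes $z_1$ to $z_2$. The descent along $W$ takes $z_2$ to $\theta z_0$. These are the active forms, for the following reasons.

- At $z_0$ we have $F=b>0=W>Z$.
- At $z_1$, (12) gives $Z=U+\omega$, whereas $W\le U+s\delta$.
- We have $Z<W$ at $z_2$ and at $\theta z_0$, and hence on the segment between them.
- At the descent iterates $W\ge\zeta U$, while $F\le2\sigma D<\zeta U$ there and at $z_1$.

The block finishes at height $\theta b$.

*(c) Start-up.* In cycle $1$ only, replace block (b) by a one-dimensional block. Keep $s,L,\omega$, but solve (12) with $S=T_{k_1}-f_{k_1}$. This number is determined by the earlier steps and by the height $U+\omega$, and it does not depend on $K$. It is nonnegative by Lemma 2, since Step 4 shows that the earlier steps are accepted. With $\kappa=\sqrt{K^2-\sigma^2}$, $z_1=D/\sqrt2$ and $z_2=z_1-\kappa\delta/K$, use
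$$
F=b-\sigma z,\qquad Z=U+\omega+\kappa(z-z_1),\qquad W=U+s(z-z_2).
$$
Starting at $z=0$, the jump, cut and descent reach $z_1$, $z_2$ and $z_2-L>D/8$.

We have $Z>W$ at $z_1$. By (12), $Z(z_2)=U-S-(1-\mu_1)K\delta<U$, so $Z<W$ for $z\le z_2$. Also $W(0)<0$, and $F\le b<\zeta U$ for $z\ge0$. Thus the same forms are active as in (b). At the final position, $W=0$ and $F,Z<0$.

**Step 3: assembly.** After $m$ cycles, all lengths and heights in (a) and (b) are multiplied by $\theta$. The same linear forms therefore work again, and each block finishes exactly where its next use begins. So finitely many blocks suffice.

Start at index $0=k_0+1$, with the block of cycle $0$ at $z_2$ and every other block at the starting point of its first use. A block that is not in use has height $b_{k'}$, where $k'>k$ is the index of its next use. The only exception is block (c) after its use, which has height $0$. Hence the intended form is the unique largest one at each iterate.

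Choose $v_0$ so that $v_k\downarrow0$. The values $H_k=f_k-\sigma v_k$ are
$$
H_{k_i}=U_i+\omega_i,\qquad H_{k_i+j}=U_i\Bigl(1-\frac{\rho_2^{j-1}-1}{\rho_2^q-1}\Bigr)\quad(1\le j\le q),
$$
and $H_k=b_k$ on the floor.

**Step 4: the algorithm follows the schedule.**

*Descent.* The actual decrease equals $p_k$, except at the last step, where it equals $p_k-b_{k+1}$. There $p_k\ge\zeta U_i$ and $b_{k+1}\le\sigma U_i$. Since $T_k\ge f_k$, all these steps are very successful.

*Floor.* Let $k$ be a floor index of cycle $i\ge1$. As $N=P+\ell+1$, the index $k-N$ lies in the descent of cycle $i-1$, so $H_{k-N}\ge\zeta U_{i-1}$. The positive parts of $U_i-H_j$ over these two cycles sum to at most $CU_i$. Since $v_k$ decreases, (8) and (11) give
$$
T_k-\sigma v_k\ge(1-\xi)U_i+\xi\zeta U_{i-1}-C\epsilon U_i\ge U_{i+1}+(\zeta\xi/8-C\sigma)U_i.
$$
In cycle $0$ we have $k<N$ and $H_0=U_0$, and both initial terms satisfy $T_k\ge\eta\overline T_k+\epsilon f_k$. Thus $T_k-\sigma v_k\ge(1-C\epsilon)U_0$. The same final bound follows because $\vartheta\le1-\xi/8$.

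On the other hand, $f_{k+1}-\sigma v_k\le U_{i+1}+C\sigma U_i$ and $p_k\le C\sigma U_i$. For small $c_1$ we get $\widehat r\ge1$.

*Cut.* Let $k=k_{i+1}$ with $i\ge1$. Now $k-N$ is the first floor index of cycle $i-1$, so $H_{k-N}\le C\sigma U_i$. All other $H_j$ in the window are at most $(1+C\sigma)U_i$, and $v_{k-N}-v_k\le CU_i$. By (11),
$$
\overline T_k-\sigma v_k\le(1-\xi)U_i+C\sigma U_i<U_{i+1}<H_k.
$$
Hence $T_k=f_k$. So at every cut, including $k_1$, the number $S$ in (12) equals $T_k-f_k$. Equation (12) then says that $\widehat r=\mu_1$ at radius $\delta$.

For any radius $t$, the bound $f\ge\sigma v+W$ gives
$$
\widehat r\le\frac{S+Z(z_1)-W(z_1)}{Kt}+\frac{\sigma^2+\gamma_W^T\gamma_Z}{K^2},
$$
with equality at $t=\delta$. The right side is strictly decreasing in $t$, so all larger radii are rejected.

The run therefore follows the schedule and converges to some $\bar x$. Every piece has $v$-slope $\sigma$, so $\sigma(\bar x)\ge\sigma$. The only piece that may have a large gradient is $Z$ in (c), and it is inactive at $\bar x$. Hence $G(\bar x)\le C$. ∎

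### 4.3 A regular function attaining the exponent

In Section 4.2 the jump starts from a gradient of norm $O(\xi)$. To reach the order $\sqrt\xi$, we use unit gradients and climb with shrinking steps. We first prescribe the run and then interpolate it, as in the slow examples of Cartis, Gould and Toint [5]. The additional difficulty is to keep the limit point both regular and nonstationary.

**Lemma 10.** *Let $0<\sigma^2\le\frac12$ and $K\ge1$. Suppose that $\delta_k=\rho_2\rho_1^{m_k}\delta_{k-1}$ with integers $m_k\ge0$, that $A_k=\sum_{j\ge k}\delta_j<\infty$, and that $\delta_k=o(A_k^2)$. Let $0\le e_k\le K\min\{\delta_{k-1},\delta_k\}$.*

*After finitely many indices are discarded, there are a locally Lipschitz regular function $f$ on $\mathbb R^5$, unit vectors $g_k$, and points $x_{k+1}=x_k-\delta_kg_k\to0$ such that:*

1. *$f$ is affine near $x_k$ with gradient $g_k$, and $f(x_k)=\sigma^2A_k-e_k$;*
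2. *$f(x_k-tg_k)=\sigma^2A_k+Kt$ for $t=\delta_k\rho_1^{-j}$, $1\le j\le m_k$;*
3. *$\sigma(0)=\sigma$ and $G(0)\le CK$.*

*Proof.* **The path.** Write $x=(v,w)\in\mathbb R\times\mathbb R^4$ and $\beta=\sqrt{1-\sigma^2}$. We take $v_k=\sigma A_k$ and $g_k=(\sigma,-\beta n_k)$, where $n_k$ is a signed coordinate vector.

Stage $s$ consists of the indices with $1/(s+1)<A_k\le1/s$. Its trial radii are $o(s^{-2})$, and its steps have total length $(1+o(1))s^{-2}$. In odd stages let $n_k$ alternate between coordinates $1$ and $2$, and in even stages between coordinates $3$ and $4$. Keep each sign fixed during a stage, chosen so that the coordinate initially moves towards zero.

Start with $w=0$ at a sufficiently late stage. Since $\delta_{k+1}\le\rho_2\delta_k$, each coordinate in use moves by between $cs^{-2}$ and $2s^{-2}$. By induction, its absolute value is at most $3s^{-2}$ at the start of each of its stages, because
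$$
\max\{3-c,2\}\,s^{-2}\le3(s+2)^{-2}
$$
for large $s$. Thus $\|w_k\|\le10s^{-2}$ in stage $s$.

**Separation.** Let $(k,t)$ denote the point $x_k-tg_k$, for $t=\delta_k\rho_1^{-j}$ and $0\le j\le m_k$. Define its *size* as $t$ if $j\ge1$, and as $\min\{\delta_k,\delta_{k+1}\}$ if $j=0$. Consider two distinct points $(k,t)$ and $(k',t')$ from the same or adjacent stages. We claim that the $\ell^1$ distance of their $w$-parts is at least $\beta(1-\rho_1)/\rho_2$ times the larger size.

This is clear if $k'=k$. If $k'>k$, consider the steps $k+1,\dots,k'$, giving the last one length $t'$. Let $X$ be the total length of those in direction $n_k$, and $Y$ the total length of the others. No two of the directions $n_k,\dots,n_{k'}$ are opposite, so the distance is
$$
\beta\bigl(|X+\delta_k-t|+Y\bigr).
$$
Each step counted in $X$ follows one counted in $Y$, so $X\le\rho_2Y$. Hence $Y\ge t'/\rho_2$, and clearly $Y\ge\delta_{k+1}$. If $t>\delta_k$, then also
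$$
|X+\delta_k-t|+Y\ge(t-\delta_k)/\rho_2\ge(1-\rho_1)t/\rho_2.
$$
This proves the claim. The Euclidean distance is therefore at least $3c_2$ times the larger size, where $c_2=(1-\rho_1)/(9\rho_2)$.

**The function.** Fix a smooth function $\chi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. To a point $(k,t)=(v',w')$ of stage $s$ and size $r$, attach the bump
$$
\chi\Bigl(\frac{4s^2|v-v'|}{\sigma}\Bigr)\,\chi\Bigl(\frac{\|w-w'\|}{c_2r}\Bigr)\bigl(a+\gamma^T(w-w')\bigr).
$$
Here $(a,\gamma)=(-e_{k+1},-\beta n_{k+1})$ if $t=\delta_k$, and $(a,\gamma)=((K+\sigma^2)t,0)$ otherwise.

The supports are disjoint: the second factor separates the same or adjacent stages, and the first separates all others. They accumulate only at $0$ and lie in the set $\{\|w\|<20v^2/\sigma^2\}$. The sum $b$ of the bumps is smooth away from $0$ and satisfies $b=O(v^2)$. Moreover $\|\nabla_wb\|\le L$ for some $L\le CK$, and $\partial_vb\to0$ at the origin because $rs^2\to0$. Put
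$$
f(v,w)=\sigma v+b(v,w)+L\max\{0,\ \|w\|-20v^2/\sigma^2\}.
$$
Properties 1 and 2 hold once the first point of the path is discarded.

Away from $0$, the function $f$ is a smooth function plus a convex one, so it is regular. At $0$ we have $f=\sigma v+L\|w\|+O(\|x\|^2)$, and all limits of gradients lie in $\{\sigma\}\times\{\|\gamma\|\le L\}$. Hence the directional derivative and Clarke's generalized derivative at $0$ both equal $\sigma d_v+L\|d_w\|$. This gives regularity at $0$ and property 3. ∎

**Proposition 11.** *Under (9), $E(\eta,N)\ge c\sqrt\xi$, with an example in $\mathbb R^5$.*

*Proof.* **The data.** Let $\tau$ be the largest number of the form $\rho_2\rho_1^m$, with $m\ge1$ an integer, that is at most $\frac12$. Put $R=\rho_2/(\rho_2-1)$ and $B=3(R+1)/\rho_1$. Fix an integer $h$ with $B\rho_2^{-h}\le\frac1{16}$, and put $H=B\rho_2^{h+1}/\rho_1$. These are all constants.

Let $\sigma^2=\xi/2$, and let $\ell$ be the least integer with $\tau^\ell\le\xi/8$. Set
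$$
q=N-2\ell-h-2,\qquad P=q+\ell+1,\qquad\Lambda=\rho_2^{q+1}\tau^\ell.
$$
Since $1\le\ell\le4+\log_2(1/\xi)$, conditions (9) and (10) with suitable $c_0,N_0$ give
$$
q>h+\ell,\qquad\Lambda\ge1,\qquad\eta^{\ell+1}\ge\tfrac12,\qquad\epsilon HB\le\xi/16.
$$

Let $\lambda_i$ be the element of $\Lambda^i\rho_1^{\mathbb Z}$ in $(\rho_1i^{-3/2},i^{-3/2}]$. Cycle $i$ starts at $k_i=iP$ and has radii
$$
\delta_{k_i+j}=\lambda_i\rho_2^{j-q}\quad(0\le j\le q),\qquad\delta_{k_i+q+j}=\lambda_i\tau^j\quad(1\le j\le\ell).
$$
With $a_i=k_i+q-h$, define
$$
e_{k_i}=0,\qquad e_k=R\delta_{k-1}\quad(k_i<k<a_i),\qquad e_k=H\delta_{k-1}\quad(a_i\le k<k_{i+1}).
$$
Note that $k_{i+1}-N=a_{i-1}$.

As in Section 4.2, $\lambda_{i+1}/(\Lambda\lambda_i)$ is a nonnegative power of $\rho_1$. In cycle $i$ we have $\delta_k\le i^{-3/2}$ and $A_k\ge ci^{-1/2}$. Thus Lemma 10 applies with $K=\max\{H,4B\}/\tau$, and $p_k=\delta_k$. We show that, for large $i$, the prescribed steps have $\widehat r\ge1$ and all larger trial radii are rejected.

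**Growing steps.** For $k_i\le k\le k_i+q$ we have $f_k-f_{k+1}\ge e_{k+1}-e_k\ge\delta_k$, so $\widehat r\ge1$. Among these indices, larger radii are tried only at $k_i$, which is treated below.

**The reference value.** Let $k_i+q<k\le k_{i+1}$. Then $a_{i-1}-\ell\le k-N\le a_{i-1}$, so the window lies in cycles $i-1$ and $i$ together with the index $k_{i+1}$. For large $i$, we have $\rho_1\le\lambda_{i-1}/\lambda_i\le2/\rho_1$, and these two cycles have total length at most $B\lambda_i$. By (8),
$$
\overline T_k-\sigma^2A_k=\sigma^2X_k-\epsilon\sum_{j=0}^{N-1}\eta^je_{k-j}-\xi e_{k-N},\qquad X_k=\sum_{j=1}^N\eta^j\delta_{k-j}. \tag{13}
$$
Here $\lambda_i/2\le X_k\le B\lambda_i$, and the sum in (13) is at most $HB\lambda_i$.

**Shrinking steps.** If $k<k_{i+1}$, then $k-N<a_{i-1}$, so $e_{k-N}\le B\rho_2^{-h}\lambda_i\le\lambda_i/16$. Therefore (13) gives
$$
\xi\lambda_i/8\le T_k-\sigma^2A_k\le\xi B\lambda_i/2\le K\delta_k,
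$$
where the last inequality uses $\delta_k>\tau\xi\lambda_i/8$. By property 2 of Lemma 10, all larger radii are rejected. Moreover,
$$
T_k-f_{k+1}\ge\xi\lambda_i/8+e_{k+1}\ge\delta_k.
$$
Indeed, $e_{k+1}=H\delta_k$ except at the last step of the cycle, where $\delta_k\le\xi\lambda_i/8$.

**The cut.** If $k=k_{i+1}$, then $e_{k-N}=H\rho_2^{-h-1}\lambda_{i-1}\ge B\lambda_i$, so (13) is negative. Hence $T_k=f_k=\sigma^2A_k$, and property 2 again rejects all larger radii.

**Start-up.** Relabel a sufficiently late iterate as $x_0$, and take $\Delta_0=\delta_0$. Raise $f(x_0)$ to a large value $F$, and do the same at the finitely many trial points that should be rejected in iterations $1,\dots,N$. This can be done with smooth bumps that are constant near their centres and whose supports contain no other trial point and avoid the origin.

For $k\le N$, both terms then satisfy $\eta^{N+1}F-O(1)\le T_k\le F$ as $F\to\infty$. So, for large $F$, the prescribed steps are very successful and the other trials are rejected. For $k>N$ the window no longer contains $f_0$, and the preceding verification applies.

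The run converges to $0$, where $\sigma(0)/G(0)\ge c\sqrt\xi$. ∎

### 4.4 Consequences for the choice of parameters

*Proof of Theorem 7.* The upper bound is Theorem 5. Proposition 8 always gives $E\ge E_{\rm pl}\ge c\sqrt\epsilon$. If (9) fails, it also gives $E_{\rm pl}\ge c\sqrt\xi$, because then either $\epsilon>c_0\xi$ or $N<N_0$. If (9) holds, Propositions 9 and 11 give $E_{\rm pl}\ge c\xi$ and $E\ge c\sqrt\xi$. Taking the larger bound in each case proves the theorem. ∎

**Corollary 12.** *The following statements hold for $E$, and also with $E_{\rm pl}$ in place of $E$.*

1. *For $N\ge2$,*
$$
c\sqrt{\frac{\ln N}{N}}\le\inf_{0\le\eta<1}E(\eta,N)\le C\sqrt{\frac{\ln N}{N}},
$$
*and the weight $\eta=1-(\ln N)/N$ attains this order.*
2. *If $N\ge2$ and $\eta\ge1-1/N$, then $E(\eta,N)\ge c$.*
3. *Along a sequence of parameter pairs, $E(\eta,N)\to0$ if and only if $\eta\to1$ and $N(1-\eta)\to\infty$.*

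*Proof.* The weight in statement 1 has $\eta^N\le1/N$, which gives the upper bound. For the lower bound, either $1-\eta\ge(\ln N)/(8N)$, or
$$
\eta^{2N}\ge e^{-4N(1-\eta)}\ge N^{-1/2}\ge(\ln N)/N.
$$
In statement 2 we have $\eta^N\ge\frac14$. For statement 3, note that $\ln(1/\eta^N)\sim N(1-\eta)$ as $\eta\to1$. ∎

By Remark 6, the maximum term with the same window guarantees the order $N^{-1/2}$. The truncated average with its best constant weight thus loses a factor of at least order $\sqrt{\ln N}$. At $\eta=1-1/N$ the difference is much larger. The untruncated average guarantees the order $N^{-1/2}$, while its truncation can stall at a constant ratio on a convex piecewise linear function, as the monotone method can.

## 5 Concluding remarks

Under (A1)–(A3), the methods of [1] retain an approximate stationarity guarantee without smoothness, and for constant weights its exact order is $\sqrt{1-\eta+\eta^N}$. The guarantee eventually deteriorates as $\eta$ increases, because too much weight rests on the single oldest value. The window should therefore be longer than $1/(1-\eta)$ by a logarithmic factor. These results do not conflict with the smooth theory of [1], since our functions are nonsmooth at the limit point.

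Three questions remain open. For convex functions, the contribution of the truncation lies between the orders $\eta^N$ and $\eta^{N/2}$, and we have not determined its exponent. The examples of Sections 4.2 and 4.3 use specially chosen starting points, and we do not know whether the same behaviour can occur on an open set. Finally, our lower bounds concern constant weights, so an adaptive rule might remove the factor $\sqrt{\ln N}$.

## References

1. M. Ahookhosh, S. Ghaderi, Two globally convergent nonmonotone trust-region methods for unconstrained optimization, arXiv:1501.02011 (2015).
2. P. Apkarian, D. Noll, L. Ravanbod, Nonsmooth bundle trust-region algorithm with applications to robust stability, *Set-Valued Var. Anal.* 24 (2016).
3. F. J. Aragón-Artacho, R. Campoy, P. Pérez-Aros, D. Torregrosa-Belén, Nonmonotone subgradient methods based on a local descent lemma, arXiv:2510.19341 (2025).
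4. A. Asl, M. L. Overton, Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions, *Optim. Methods Softw.* 35 (2020), 223–242.
5. C. Cartis, N. I. M. Gould, Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 20 (2010).
6. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
7. A. R. Conn, N. I. M. Gould, Ph. L. Toint, *Trust-Region Methods*, SIAM, 2000.
8. N. Y. Deng, Y. Xiao, F. J. Zhou, Nonmonotonic trust region algorithm, *J. Optim. Theory Appl.* 76 (1993).
9. J. E. Dennis, S. B. Li, R. A. Tapia, A unified approach to global convergence of trust region methods for nonsmooth optimization, *Math. Program.* 68 (1995).
10. O. P. Ferreira, G. N. Grapiglia, E. M. Santos, J. C. O. Souza, A subgradient method with non-monotone line search, *Comput. Optim. Appl.* 84 (2023).
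11. L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* 23 (1986).
12. C. Kanzow, L. Lehmann, A nonmonotone descent method for optimization problems defined by upper-$\mathcal C^2$ functions over submanifolds, arXiv:2605.26909 (2026).
13. J. Mo, C. Liu, S. Yan, A nonmonotone trust region method based on nonincreasing technique of weighted average of the successive function values, *J. Comput. Appl. Math.* 209 (2007).
14. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
15. P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Program. Study* 3 (1975).
16. H. Zhang, W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.* 14 (2004).
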